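\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title{\bf Consistency, Hierarchical Hypergraphs,\\ and Commutative Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pieces of data that fit together two at a time may fail to fit together as
a whole. Atserias and Kolaitis (2020) proved that, for relations valued in
a positive semiring and compared up to normalization, the schemas that rule
out this failure are the acyclic hypergraphs. For exact consistency over a
positive commutative monoid, they later proved that the answer is the same
if and only if the monoid has the transportation property. We find the
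answer for every commutative monoid $K$, positive or not. The hypergraphs
on which pairwise consistency of finitely supported $K$-relations implies
global consistency are all hypergraphs if $K$ is a group, and the acyclic
ones if $K$ is any other monoid with the transportation property. In every
remaining case they are the hierarchical hypergraphs that obey two bounds,
possibly infinite, which depend on $K$. One bounds the number of maximal
hyperedges, and the other bounds how many of them may share a vertex that
is not common to all. Each of these two-parameter classes arises from a
positive semiring, so the classification is exact. For finitely generated
positive monoids without the transportation property, only sunflowers
remain. The theorem of 2020 follows from the case of a positive semifield.
\end{abstract}

\section{Introduction}

A large object is often known only through overlapping partial views: the
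marginals of a distribution, the tables of a database, or the statistics of
quantum measurements. It is usually much easier to check that any two views
can be reconciled than to check that all of them can. A hypergraph, which
records how the views overlap, has the \emph{local-to-global consistency
property} if the first check always suffices. The hypergraphs with this
property were found by Vorob'ev~\cite{V} for probability distributions, and
by Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY} for database relations.
In both cases they are the acyclic ones.

Atserias and Kolaitis~\cite{AK20} unified the two theorems by means of
$K$-relations, whose tuples carry values from a positive semiring $K$.
Their main theorem says that acyclicity is the right condition for every
such $K$, as long as marginals are compared up to normalization. They asked
what happens when marginals must agree exactly. For bags, the answer is
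again acyclicity~\cite{AK21}. Since exact consistency involves only
addition, they went on to study positive commutative monoids~\cite{AK24}.
There, acyclicity is always necessary, and it is sufficient if and only if
the monoid has the \emph{transportation property}, that is, any row sums
and column sums with equal totals are realized by a matrix. Their later
work on stronger forms of acyclicity~\cite{AK26} assumes the same property
for its sufficiency results.

Many familiar monoids lack the transportation property, among them all
numerical semigroups other than $\NN$, and counters that saturate at $2$.
For a positive monoid of this kind, it is shown in~\cite{AK24} that the
path with three edges fails to have the local-to-global consistency
property, and that acyclicity can be restored by strengthening the meaning
of pairwise consistency. The original question is still there: which
hypergraphs \emph{do} have the property?

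We answer this question for all commutative monoids
(Theorem~\ref{thm:main}). Without the transportation property, acyclic
hypergraphs give way to \emph{hierarchical} ones, in which the sets of
maximal hyperedges through any two vertices are nested or disjoint. This
condition is familiar from the work of Dalvi and Suciu on probabilistic
databases~\cite{DS}. Among hierarchical hypergraphs, a monoid can detect
just two numbers: how many maximal hyperedges there are, and how many of
them share a vertex that is not common to all. We then show that the
thresholds for these two numbers are subject to no constraint beyond an
obvious inequality, even for positive semirings (Theorem~\ref{thm:real}).
Thus we obtain the complete list of classes that can take the place of the
acyclic hypergraphs in the exact version of the theorem of~\cite{AK20}. We
also find the shorter list for finitely generated positive monoids
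(Theorem~\ref{thm:fg}), and we recover the theorem of~\cite{AK20} itself
(Corollary~\ref{cor:norm}).

Two parts of the proof call for new tools. First, the usual way to build a
global witness is to attach one relation at a time, and this depends on the
transportation property. We proceed differently. We give each relation
private copies of its attributes, find a witness for the whole decoupled
collection, and then merge the copies from the top of the hierarchy down.

Second, we need monoids that have the property up to a prescribed size and
no further. We obtain them as quotients of monoids with the transportation
property, where consistency becomes a Helly-type question about sets of
lifts. Lifting relations to a cover is an idea from~\cite{AK24}. Our covers
are built from a monoid in which many distinct elements become equal as
soon as anything non-zero is added to them. To construct it we adjoin
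refinements freely, as in Wehrung's embedding theorem~\cite{W};
see~\cite{Ara} for the use of that theorem to produce failures of
cancellation.

\section{Relations Valued in a Monoid}

We fix the terminology, which follows~\cite{AK20,AK24}, and collect some
elementary facts.

\paragraph{Monoids}
All monoids are commutative and written additively. A monoid is
\emph{positive} if $x+y=0$ implies $x=y=0$. A \emph{positive semiring} is a
commutative semiring with $0\neq1$, with no zero-divisors, and with a
positive additive monoid. We write $\NN$ for the non-negative integers and
$\BB$ for $(\{0,1\},\vee)$. Sums of subsets of a monoid are taken
elementwise.

An \emph{instance} in $K$ is an equation $a_1+\dots+a_m=b_1+\dots+b_n$ that
holds in $K$, with $m,n\geq1$. A \emph{solution} is a matrix over $K$ with
row sums $a_i$ and column sums $b_j$. The monoid has the
\emph{transportation property} if every instance has a solution; in
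algebra, such monoids are called refinement monoids. Examples are $\NN$,
$\BB$, and power sets under union, and the property is preserved by
products. Groups have it too: if $c$ is the common sum, take
$x_{11}=a_1+b_1-c$, take $x_{i1}=a_i$ and $x_{1j}=b_j$ for $i,j>1$, and put
zeros elsewhere.

\paragraph{$K$-Relations and Consistency}
Every attribute has the domain $\NN$. A \emph{$K$-relation} $R(X)$ over a
finite set $X$ of attributes is a finitely supported map from the
$X$-tuples to $K$. For $Y\subseteq X$, its \emph{marginal} is given by
$R[Y](y)=\sum_{t[Y]=y}R(t)$, and $R[\emptyset]$ is its \emph{total}. We
have $R[Y][Z]=R[Z]$ for $Z\subseteq Y$. A collection
$R_1(X_1),\dots,R_m(X_m)$ is \emph{globally consistent} if it has a
\emph{witness}, that is, a $K$-relation $W$ over $\bigcup_iX_i$ with
$W[X_i]=R_i$ for all $i$. It is \emph{pairwise consistent} if any two of
its members have a witness. In that case it \emph{agrees on overlaps}:
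$R_i[X_i\cap X_j]=R_j[X_i\cap X_j]$ for all $i,j$.

We use three operations.
\begin{itemize}\itemsep=0pt
\item \emph{Padding} extends $R(X)$ to more attributes by giving them the
constant value $0$. The marginal on $Y$ of the padded relation is the
padding of $R[X\cap Y]$.
\item \emph{Slicing} on $C\subseteq X$ gives, for each $C$-tuple $z$, the
relation $R^z(t)=R(zt)$ over $X\setminus C$. If $C$ is contained in every
$X_i$, then a collection is pairwise (or globally) consistent if and only
if, for each $z$, its slices at $z$ are.
\item \emph{Recoding} replaces a set $Z$ of attributes, which each $X_i$
contains or misses, by a single attribute, through an injection of the
$Z$-tuples into $\NN$. For empty $Z$ this is padding. Recoding does not
affect consistency: a witness is translated back through a left inverse of
the injection, adding the values of tuples that become equal.
\end{itemize}

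\paragraph{Hypergraphs}
A \emph{hypergraph} $H$ is a finite non-empty set of finite non-empty sets
of attributes. Its \emph{reduction} $\red(H)$ consists of its maximal
hyperedges. For a non-empty set $V$ of vertices, $H[V]$ consists of the
non-empty sets $X\cap V$ with $X\in H$. Two distinct vertices are
\emph{adjacent} if some hyperedge contains both. The hypergraph is
\emph{conformal} if every clique lies in a hyperedge, and \emph{chordal} if
there is no chordless cycle of length at least four. We use acyclicity only
through the following known characterizations.

\begin{theorem}[{\cite{BFMY}; for (d), see \cite[Lemma~3]{AK24}}]
\label{thm:acyclic}
For a hypergraph $H$, the following are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(a)] $H$ is acyclic.
\item[(b)] $H$ is conformal and chordal.
\item[(c)] The hyperedges can be listed as $X_1,\dots,X_m$ so that for each
$i\geq2$ there is $j<i$ with $X_i\cap(X_1\cup\dots\cup X_{i-1})\subseteq X_j$.
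\item[(d)] No $\red(H[V])$ is a cycle of length at least four, or consists
of all $(n-1)$-subsets of an $n$-set with $n\geq3$.
\end{enumerate}
\end{theorem}

Let $\LL(K)$ be the class of hypergraphs $\{X_1,\dots,X_m\}$ on which every
pairwise consistent collection of $K$-relations $R_1(X_1),\dots,R_m(X_m)$
is globally consistent. For a semiring, $\LL$ refers to its additive
monoid. The first two parts of the next lemma are the closure properties
used in~\cite{AK20,AK24}.

\begin{lemma}\label{lem:closure}
For all monoids $K,K'$ and hypergraphs $H$:
\begin{enumerate}\itemsep=0pt
\item $H\in\LL(K)$ if and only if $\red(H)\in\LL(K)$.
\item If $H\in\LL(K)$, then $H[V]\in\LL(K)$.
\item $\LL(K\times K')=\LL(K)\cap\LL(K')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, in a pairwise consistent collection on $H$, the relation on a
non-maximal hyperedge is a marginal of the relation on a maximal one.
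Conversely, adding such marginals to a collection on $\red(H)$ preserves
pairwise consistency. For 2, take a pairwise consistent collection on
$H[V]$. Assign to $X\in H$ the padding of the relation on $X\cap V$, or of
the common total if $X\cap V=\emptyset$. Padding the pairwise witnesses
shows that the new collection is pairwise consistent, and the marginal on
$V$ of its witness is a witness for the old one. For 3, marginals and
witnesses are taken coordinatewise, and either coordinate may be zero
throughout.
\end{proof}

\section{Local-to-Global Consistency over an Arbitrary Monoid}

\paragraph{Hierarchical Hypergraphs}
For a vertex $A$ of $H$, let $E(A)$ be the set of \emph{maximal} hyperedges
that contain $A$. We call $H$ \emph{hierarchical} if any two sets $E(A)$
and $E(B)$ are nested or disjoint. Put
\[
e(H)=|\red(H)|,\qquad d(H)=\max\{|E(A)| : |E(A)|<e(H)\},
\]
with $d(H)=0$ if $e(H)=1$. A pair $(s,t)$ of elements of
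$\NN\cup\{\infty\}$ is \emph{feasible} if $1\leq t<s$ or $s=t=\infty$. For
such a pair, let
\[
\HH(s,t)=\{H : H\text{ is hierarchical},\ e(H)\leq s,\ d(H)\leq t\}.
\]
For example, $\HH(s,1)$ consists of the hypergraphs whose reduction is a
\emph{sunflower} with at most $s$ hyperedges, meaning that each vertex lies
in just one of them or in all of them.

\paragraph{Test Hypergraphs}
For $m\geq1$, consider the acyclic hypergraphs
\begin{align*}
S_m&=\{\{B_1\},\dots,\{B_m\}\},\\
T_m&=\{\{A,B_1\},\dots,\{A,B_m\},\{D\}\},\\
P_3&=\{\{A,B\},\{B,C\},\{C,D\}\}.
\end{align*}
The class $\HH(s,t)$ contains $S_m$ exactly when $m\leq s$, contains $T_m$
exactly when $m\leq t$, and never contains $P_3$. Hence these classes
differ from one another and from the class of acyclic hypergraphs. Define
\[
\sigma(K)=\sup\{m:S_m\in\LL(K)\},\qquad \tau(K)=\sup\{m:T_m\in\LL(K)\}.
\]
By Lemma~\ref{lem:closure}, $S_m\in\LL(K)$ for all $m\leq\sigma(K)$, and
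$T_m\in\LL(K)$ for all $m\leq\tau(K)$. The pair $(\sigma(K),\tau(K))$ is
feasible, because $T_1$ has only two hyperedges and deleting $A$ from $T_m$
leaves a copy of $S_{m+1}$.

\begin{theorem}\label{thm:main}
Let $K$ be a commutative monoid.
\begin{enumerate}\itemsep=0pt
\item If $K$ is a group, then $\LL(K)$ is the class of all hypergraphs.
\item If $K$ has the transportation property and is not a group, then
$\LL(K)$ is the class of acyclic hypergraphs.
\item If $K$ lacks the transportation property, then
$\LL(K)=\HH(\sigma(K),\tau(K))$.
\end{enumerate}
\end{theorem}

The proof takes five lemmas.

\subsection{Groups and the Transportation Property}

For positive monoids, the three lemmas of this subsection are due to
Atserias and Kolaitis~\cite{AK24}, and we adapt their arguments to allow
invertible elements. The statement about groups is well known for the
reals; see~\cite{AB}.

\begin{lemma}\label{lem:tp}
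If $K$ has the transportation property and $H$ is acyclic, then every
collection of $K$-relations on $H$ that agrees on overlaps is globally
consistent.
\end{lemma}

\begin{proof}
For two relations, slice on their common attributes. Corresponding slices
have disjoint attributes and equal totals, so a solution of the resulting
instance is a witness for them. In general, list the hyperedges as in
Theorem~\ref{thm:acyclic}(c). A witness for $R_1,\dots,R_{i-1}$ shares with
$R_i$ exactly the attributes in $X_i\cap X_j$, and agrees with $R_i$ there
because $R_j$ does. So the case of two relations applies.
\end{proof}

\begin{lemma}\label{lem:group}
If $K$ is a group, then $\LL(K)$ contains every hypergraph. Otherwise it
contains only acyclic hypergraphs.
\end{lemma}

\begin{proof}
Let $K$ be a group and let $R_1,\dots,R_m$ agree on overlaps. Suppose that
$W$, over all the attributes, satisfies $W[X_i]=R_i$ for $i<j$. Then
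$R_j-W[X_j]$ has zero marginal on $X_i\cap X_j$ for each $i<j$. Adding its
padding to $W$ corrects the marginal on $X_j$ and keeps the earlier ones.
Starting from $W=0$, we reach a witness.

Now let $c\in K$ be non-invertible. By Lemma~\ref{lem:closure}, it suffices
to exclude the hypergraphs in Theorem~\ref{thm:acyclic}(d). In each of
them, for some $d\geq2$, every hyperedge has $d$ vertices and every vertex
lies in $d$ hyperedges. We use the Tseitin-style construction
of~\cite{AK20,AK24}. Put $\epsilon_1=1$ and $\epsilon_i=0$ for $i>1$. Let
$R_i$ have the value $d^dc$ on the tuples in $\{0,\dots,d-1\}^{X_i}$ whose
sum is $\epsilon_i$ modulo $d$, and the value $0$ elsewhere. Let $i\neq j$
and $k=|X_i\cap X_j|$. A solution of either congruence extends in
$d^{d-k-1}$ ways to a solution of both. So giving the value $d^{k+1}c$ to
each joint solution yields a witness for $R_i$ and $R_j$.

A finite sum is invertible if and only if all its terms are. Hence a global
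witness would have a non-invertible value at some tuple $t$, and every
$R_i(t[X_i])$ would be non-invertible, so non-zero. Then $t$ would satisfy
all the congruences, whose sum reads $0\equiv1\pmod d$.
\end{proof}

\begin{lemma}\label{lem:path}
If $P_3\in\LL(K)$, then $K$ has the transportation property.
\end{lemma}

\begin{proof}
Let $\sum_ia_i=\sum_jb_j=c$. Define $R_1(AB)$, $R_2(BC)$, $R_3(CD)$ by
\[
R_1(i,1)=R_3(2,i)=a_i,\quad R_1(j,2)=R_3(1,j)=b_j,\quad R_2(1,1)=R_2(2,2)=c,
\]
and zero elsewhere. Copying $B$ to $C$ in $R_1$ gives a witness for $R_1$
and $R_2$, and copying $C$ to $B$ in $R_3$ gives one for $R_2$ and $R_3$.
The relation with $(i,1,2,i)\mapsto a_i$ and $(j,2,1,j)\mapsto b_j$ is a
witness for $R_1$ and $R_3$. So there is a global witness $W$.

Extend the instance by zero terms so that $i$ and $j$ range over all values
of $A$ and $D$ that occur in the support of $W$. This is harmless, since in
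a solution a row or column with sum zero can be added to another one. Put
$x_{ij}=W(i,1,1,j)$. Then $a_i=\sum_jx_{ij}+u_i$ and
$b_j=\sum_ix_{ij}+v_j$, where
\[
u_i=\sum_{j}\sum_{k\neq1}W(i,1,k,j),\qquad
v_j=\sum_{i}\sum_{k\neq1}W(i,k,1,j).
\]
Since $W[BC]=R_2$, we have $\sum_iu_i=0=\sum_jv_j$. This is an instance in
the group of invertible elements of $K$, so it has a solution $(y_{ij})$.
Then $(x_{ij}+y_{ij})$ solves the given instance.
\end{proof}

\subsection{Monoids without the Transportation Property}

We begin with a standard observation about chordal graphs, phrased for
hypergraphs.

\begin{lemma}\label{lem:hier}
If $H$ is acyclic and not hierarchical, then some $\red(H[V])$ is a copy of
$P_3$.
\end{lemma}

\begin{proof}
There are adjacent vertices $A,B$ and maximal hyperedges $Y,Z$ with
$A\in Y\setminus Z$ and $B\in Z\setminus Y$. Some $A'\in Y$ is not adjacent
to $B$, since otherwise conformality would put $Y\cup\{B\}$ inside a
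hyperedge. Likewise, some $B'\in Z$ is not adjacent to $A$. So $A',A,B,B'$
is a path on four distinct vertices. By chordality, $A'$ and $B'$ are not
adjacent. Take $V=\{A',A,B,B'\}$.
\end{proof}

The next lemma is the core of the classification. It says that the depth
and the shape of a hierarchy play no role.

\begin{lemma}\label{lem:two}
Let $K$ be a monoid and let $H$ be hierarchical with $e(H)\geq2$. Then
$H\in\LL(K)$ if and only if $S_{e(H)}\in\LL(K)$ and $T_{d(H)}\in\LL(K)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure}, we may assume that $H=\{X_1,\dots,X_m\}$ is
reduced. We view each $E(A)$ as a subset of $[m]$, and write $d=d(H)$.

Assume $H\in\LL(K)$. The sets $E(A)$ with $A\in X_i$ all contain $i$, so
they form a chain. If $j$ is in the smallest of them, then
$X_i\subseteq X_j$, so $j=i$. Thus each $X_i$ has a vertex $B_i$ that lies
in no other hyperedge, and these vertices induce $S_m$. If $d\geq2$, pick
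$A$ with $|E(A)|=d$ and pick $k\notin E(A)$. The vertices $A$, $B_k$, and
$B_i$ for $i\in E(A)$ induce $T_d$. Now apply Lemma~\ref{lem:closure}, and
recall that $T_1\in\LL(K)$ always.

Conversely, assume $S_m,T_d\in\LL(K)$, and let $R_1(X_1),\dots,R_m(X_m)$ be
pairwise consistent. List the distinct sets $E(A)$ other than $[m]$ as
$F_1,\dots,F_r$, in order of non-increasing size. For $0\leq j\leq r$, call
$A$ \emph{shared at stage $j$} if $E(A)\in\{[m],F_1,\dots,F_j\}$. Obtain
$R_{i,j}(X_{i,j})$ from $R_i(X_i)$ by renaming each attribute $A$ that is
not shared at stage $j$ to a private copy $A^{(i)}$. For each $j$, the
collection $R_{1,j},\dots,R_{m,j}$ is pairwise consistent: rename and
duplicate columns in the original pairwise witnesses. We show by induction
on $j$ that it is globally consistent. Stage $r$ is the original
collection.

At stage $0$, slice on the attributes common to all hyperedges. The
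remaining sets of attributes are pairwise disjoint, so after recoding we
can apply $S_m\in\LL(K)$.

Let $W$ be a witness for stage $j-1$. Write $F=F_j$ and
\[
C=\{A:E(A)\supsetneq F\},\qquad Z=\{A:E(A)=F\},\qquad
Y=\bigcup_{i\notin F}X_{i,j}.
\]
The relations with $i\notin F$ are the same at stages $j-1$ and $j$, so
$Q=W[Y]$ is a witness for them.

We first describe how $Y$ and the sets $X_{i,j}$ with $i\in F$ overlap. The
attributes in $C\cup Z$ are shared at stage $j$. Conversely, if $i\in F$
and $A\in X_i$ is shared at stage $j$, then $E(A)$ meets $F$ and is at
least as large as $F$. Since $H$ is hierarchical, $E(A)\supseteq F$, that
is, $A\in C\cup Z$. Moreover, $Y$ contains $C$ and misses $Z$. Hence
\[
X_{i,j}=C\cup Z\cup Z_i\quad(i\in F),\qquad Y=C\cup Y_0,
\]
where the sets $C$, $Z$, $Y_0$, and $Z_i$ for $i\in F$ are pairwise
disjoint.

Next, $Q$ is consistent with $R_{i,j}$ for each $i\in F$. A witness is
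$W[X_{i,j-1}\cup Y]$, with the copies $A^{(i)}$ of the attributes $A\in Z$
renamed back to $A$. So $Q$ and the $R_{i,j}$ with $i\in F$ are pairwise
consistent. Slicing on $C$, and recoding $Z$, $Y_0$, and each $Z_i$ as
single attributes, turns them into pairwise consistent collections on
$T_{|F|}$. Since $|F|\leq d$, we have $T_{|F|}\in\LL(K)$. Thus $Q$ and the
$R_{i,j}$ with $i\in F$ have a witness. Its marginal on $Y$ is $Q$, so it
is a witness for all of stage $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 1 and 2 follow from Lemmas~\ref{lem:tp} and~\ref{lem:group}. In
Part~3, $K$ is not a group, so every $H\in\LL(K)$ is acyclic. By
Lemma~\ref{lem:path}, $P_3\notin\LL(K)$, so $H$ is hierarchical by
Lemmas~\ref{lem:hier} and~\ref{lem:closure}. By Lemma~\ref{lem:two}, a
hierarchical $H$ with $e(H)\geq2$ is in $\LL(K)$ if and only if
$e(H)\leq\sigma(K)$ and $d(H)\leq\tau(K)$. Hypergraphs with $e(H)=1$ belong
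to both classes.
\end{proof}

\section{Positive Semirings with Prescribed Parameters}

Theorem~\ref{thm:main} leaves open whether there are further implications
among the test hypergraphs. For instance, all the $T_m$ together might
force the transportation property. We show that there are none.

\begin{theorem}\label{thm:real}
For every feasible pair $(s,t)$ there is a positive semiring $K$ with
$\LL(K)=\HH(s,t)$.
\end{theorem}

\subsection{Consistency in a Quotient}

Let $M$ be a monoid with the transportation property, and let $\pi:M\to K$
be a surjective homomorphism with $\pi^{-1}(0)=\{0\}$. If $M$ is positive,
then so is $K$. A \emph{lift} of a $K$-relation $R$ is an $M$-relation
whose image under $\pi$ is $R$. The set of totals of the lifts of $R$ is
\[
\Lambda(R)=\sum_t\pi^{-1}(R(t)).
\]
Here and below, all but finitely many summands are $\{0\}$. Note that
$\Lambda(R)=\sum_a\Lambda(R^a)$ when $R$ is sliced on an attribute.

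\begin{lemma}\label{lem:lift}
In this situation:
\begin{enumerate}\itemsep=0pt
\item $K$-relations $R_1,\dots,R_m$ over pairwise disjoint sets of
attributes are globally consistent if and only if
$\bigcap_k\Lambda(R_k)\neq\emptyset$.
\item $K$-relations $R_1(AB_1),\dots,R_m(AB_m),Q(D)$ are globally
consistent if and only if $\Lambda(Q)$ meets
$\sum_a\bigcap_k\Lambda(R_k^a)$, where $a$ ranges over the values of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each condition says that the relations have lifts that agree on overlaps.
The marginals of any lift of a witness are such lifts. Conversely, such
lifts have a witness over $M$ by Lemma~\ref{lem:tp}, and its image under
$\pi$ is a witness over $K$.
\end{proof}

\subsection{A Monoid that Collapses above Degree One}

A monoid is \emph{graded} if it comes with a homomorphism $\deg$ into
$(\mathbb{R}^{\geq0},+)$ that vanishes only at $0$. Graded monoids are
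positive. The next proof follows the method of~\cite{W}; we give it in full
because we must keep track of the grading.

\begin{lemma}\label{lem:G}
There is a graded monoid $G$ with the transportation property such that:
\begin{enumerate}\itemsep=0pt
\item Any two elements of the same degree greater than $1$ are equal.
\item There are elements $w_1,w_2,\dots$ of degree $1/2$ whose doubles
$u_i=2w_i$ are pairwise distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be any graded monoid. For each instance
$a_1+\dots+a_m=b_1+\dots+b_n=c$ in $N$ with non-zero terms, take a copy of
the monoid of $m\times n$ matrices over $\NN$. Let $P$ be the direct sum of
$N$ and all these copies. Let $N^+$ be the quotient of $P$ by the
congruence generated by identifying, for each instance, $a_i$ with the
indicator matrix of row $i$, and $b_j$ with that of column $j$. The matrix
units then solve the instance in $N^+$. Give the matrix unit in position
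$(i,j)$ the degree $\deg(a_i)\deg(b_j)/\deg(c)>0$. The identifications
preserve degree, so $N^+$ is graded.

We claim that $N\to N^+$ is injective. Call a matrix $\alpha$ over $\NN$
\emph{split} if $\alpha_{ij}=r_i+s_j$ for some integers $r_i,s_j$. By
shifting so that $\min_js_j=0$, we can take these integers non-negative,
and we then put $\varphi(\alpha)=\sum_ir_ia_i+\sum_js_jb_j$. Any two
non-negative choices have the form $(r_i+k,s_j)$ and $(r_i,s_j+k)$ with
$r_i,s_j,k\geq0$, and both give $\sum_ir_ia_i+\sum_js_jb_j+kc$. So
$\varphi$ is well defined. Adding or removing the indicator of a row or a
column preserves being split, and adding it increases $\varphi$ by the
corresponding $a_i$ or $b_j$. Now follow a chain of elementary
identifications in $P$ that starts at $x\in N$. At each step all matrix
components are split, and the $N$-component plus their $\varphi$-values
equals $x$. If the chain ends at $y\in N$, then $y=x$. This proves the
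claim.

Let $N_0$ be the free commutative monoid on generators $w_1,w_2,\dots$ of
degree $1/2$. Obtain $N_{k+1}$ from $N_k^+$ by identifying any two elements
of the same degree greater than $1$; this is a congruence. Let $G$ be the
direct limit of the $N_k$. The maps $N_k\to N_{k+1}$ preserve degree and
are injective on elements of degree at most $1$, so $G$ is graded and
satisfies 1 and 2. An instance in $G$ with non-zero terms comes from one in
some $N_k$, and is solved in $N_{k+1}$. Zero terms are handled by zero rows
and columns.
\end{proof}

\subsection{The Construction and Proof of Theorem~\ref{thm:real}}

\paragraph{Boxes}
Fix $r\in\{1,2\}$ and finite sets
$U_1,\dots,U_r\subseteq\{u_1,u_2,\dots\}$, each with at least two elements.
Put $\Omega=U_1\times\dots\times U_r$, and fix a subset
$\Theta\subseteq\Omega$. The monoid
\[
M=G^r\times(2^\Theta,\cup)
\]
is positive and has the transportation property. A \emph{box} is a subset
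$Z_1\times\dots\times Z_r\times\{\lambda\}$ of $M$ in which each $Z_i$ is
either $U_i$ or $\{x\}$ with $\deg x>1$. It is \emph{full} if it equals
$\Omega\times\{\lambda\}$. A \emph{punctured box} is a set
$(\Omega\setminus\{\omega\})\times\{\lambda\}$ with $\omega\in\Theta$.
Distinct boxes are disjoint. Part~1 of Lemma~\ref{lem:G} gives two more
facts.
\begin{enumerate}\itemsep=0pt
\item[(B1)] The translate of a box by $(h,\mu)\in M$ is a box. It is full
only if the original box is full and $h=0$.
\item[(B2)] The sum of two or more boxes is a singleton.
\end{enumerate}

\paragraph{The Quotient}
Partition $M$ into the following classes: the boxes that are not full; the
box $\Omega\times\{\Theta\}$; the sets
\[
C_\omega=(\Omega\setminus\{\omega\})\times\{\Theta\setminus\{\omega\}\}
\qquad(\omega\in\Theta);
\]
and singletons for all other elements. We check that the translate of a
class by $(h,\mu)$ lies in a class. This is clear for singletons, and it
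follows from (B1) for boxes that are not full. The remaining classes lie in
full boxes, so (B1) also settles the case $h\neq0$. If $h=0$, each of them
is mapped to itself or into $\Omega\times\{\Theta\}$. So the partition is a
congruence. Let $\pi:M\to K(\Omega,\Theta)$ be the quotient map.

An element with a zero coordinate in $G$ lies in no box, so it is alone in
its class. In particular $\pi^{-1}(0)=\{0\}$, the quotient is positive, and
Lemma~\ref{lem:lift} applies.

Two numbers control this quotient. Let $\kappa=|\Omega|$ if
$\Theta=\Omega$, and $\kappa=\infty$ otherwise. Let $\rho$ be the least
size of a set $\Delta\subseteq\Theta$ such that
$(\Omega\setminus\Delta)+h\neq\Omega+h$ for some non-zero $h\in G^r$, with
$\rho=\infty$ if there is no such set.

\begin{lemma}\label{lem:positive}
Assume $\rho\geq2$ and let $K=K(\Omega,\Theta)$.
\begin{enumerate}\itemsep=0pt
\item If $m<\kappa$, then $S_m\in\LL(K)$.
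\item If $m+1<\kappa$ and $m<\rho$, then $T_m\in\LL(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a subset of $M$ \emph{simple} if it is a singleton, a box, or a
punctured box. Every class is simple. Translates of simple sets are simple
by (B1) and $\rho\geq2$, and the sum of two simple sets that are not
singletons is a singleton by (B2). Hence every set $\Lambda(R)$ is simple.

We claim that fewer than $\kappa$ pairwise intersecting simple sets always
have a common point. If one of them is a singleton, its element is such a
point. Otherwise they all lie in the same box. If that box is not full,
they all equal it. If it is $\Omega\times\{\lambda\}$, each set omits at
most one of its points, and that point lies in $\Theta\times\{\lambda\}$.
By the definition of $\kappa$, some point is omitted by none. This proves
the claim, and Part~1 follows by Lemma~\ref{lem:lift}.

For Part~2, let $R_1,\dots,R_m,Q$ be pairwise consistent on $T_m$. Put
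$L_{k,a}=\Lambda(R_k^a)$ and $I_a=\bigcap_kL_{k,a}$. By slicing and Part~1
of Lemma~\ref{lem:lift}, the sets $L_{1,a},\dots,L_{m,a}$ intersect
pairwise for each $a$, and $\Lambda(Q)$ meets $\sum_aL_{k,a}$ for each $k$.
By the claim, every $I_a$ is non-empty. We must show that $\Lambda(Q)$
meets $\sum_aI_a$.

Call $a$ \emph{large} if some $L_{k,a}$ is not a singleton. If $a$ is
large, all the $L_{k,a}$ lie in one box. If not, they all equal the
singleton $I_a$. Suppose that the number of large values is not exactly
one. Then $\sum_aL_{1,a}$ is a singleton, by (B2) if there are two or more.
So it equals its non-empty subset $\sum_aI_a$, and we are done.

Suppose now that $a$ is the only large value. Write $L_k=L_{k,a}$ and
$I=I_a$, and let $g=(h,\mu)$ be the element of $\sum_{b\neq a}I_b$. We know
that $\Lambda(Q)$ meets every $L_k+g$, and we need it to meet $I+g$. If
some $L_k$ is a singleton, or if the common box is not full, then $I$ is
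one of the $L_k$ and there is nothing to prove. Otherwise
$I=(\Omega\setminus\Delta)\times\{\lambda\}$ with $\Delta\subseteq\Theta$
and $|\Delta|\leq m$.

\medskip\noindent\textit{Case 1: $h\neq0$.} Since $m<\rho$, we have
$I+g=(\Omega\times\{\lambda\})+g\supseteq L_1+g$, and this set meets
$\Lambda(Q)$.

\medskip\noindent\textit{Case 2: $h=0$.} Translation by $g$ is injective on
$\Omega\times\{\lambda\}$, so $I+g=\bigcap_k(L_k+g)$. The $m+1$ simple sets
$L_1+g,\dots,L_m+g,\Lambda(Q)$ intersect pairwise. Since $m+1<\kappa$, they
have a common point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We first construct positive monoids. For $\omega\in\Theta$, let $V_\omega$
be a relation over one attribute $B_\omega$ with exactly two non-zero
values, namely the class $C_\omega$ and $\pi(0,\{\omega\})$. Then
\begin{equation}\label{eq:V}
\Lambda(V_\omega)=(\Omega\setminus\{\omega\})\times\{\Theta\}.
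\end{equation}

\medskip\noindent\textit{Case 1: $s$ is finite and $t=s-1$.} Take $r=1$ and
$\Theta=\Omega=\{u_1,\dots,u_{s+1}\}$. Then $\kappa=\rho=s+1$, so
$S_s,T_{s-1}\in\LL(K)$ by Lemma~\ref{lem:positive}. The $s+1\geq3$ sets
in~\eqref{eq:V} intersect pairwise and have no common point. So
$S_{s+1}\notin\LL(K)$, and therefore $T_s\notin\LL(K)$. As $S_{s+1}$ is
acyclic, $K$ lacks the transportation property, and Theorem~\ref{thm:main}
gives $\LL(K)=\HH(s,s-1)$.

\medskip\noindent\textit{Case 2: $s=\infty$ and $t$ is finite.} Take $r=2$,
$U_1=\{u_1,\dots,u_{t+1}\}$, $U_2=\{u_1,u_2\}$, and
$\Theta=U_1\times\{u_1\}$. Then $\kappa=\infty$. For $h\neq0$ and
$x\in\Omega$, the element $x+h$ depends on at most one coordinate of $x$.
If $\Delta\subsetneq\Theta$, then $\Omega\setminus\Delta$ projects onto
both $U_1$ and $U_2$. Hence $\rho\geq t+1$, and $\LL(K)$ contains $T_t$ and
every $S_m$.

We show that $T_{t+1}\notin\LL(K)$. Put $g=(u_1,0,\emptyset)$. For each of
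the $t+1$ points $\omega\in\Theta$, let $R_\omega(AB_\omega)$ have the
slice $V_\omega$ at $A=1$, a slice with the single non-zero value $\pi(g)$
at $A=2$, and zero slices elsewhere. Let $Q(D)$ have the two non-zero
values $\pi(2u_1,0,\emptyset)$ and $\pi(0,u_1,\Theta)$. Since
$u_i+u_1=2u_1$ for all $i$, we have
\[
\Lambda(R_\omega)=\{2u_1\}\times U_2\times\{\Theta\},\qquad
\Lambda(Q)=\{(2u_1,u_1,\Theta)\}.
\]
So each $R_\omega$ is consistent with $Q$. The sets in~\eqref{eq:V}
intersect in $U_1\times\{u_2\}\times\{\Theta\}$, so the $R_\omega$ are
consistent with one another. However, the translate of this intersection by
$g$ is $\{(2u_1,u_2,\Theta)\}$, which misses $\Lambda(Q)$. By
Lemma~\ref{lem:lift} there is no global witness. As in Case~1, we conclude
that $\LL(K)=\HH(\infty,t)$.

\medskip\noindent\textit{Case 3: $s=t=\infty$.} Take $r=1$,
$\Omega=\{u_1,u_2\}$, and $\Theta=\emptyset$, and identify $M$ with $G$.
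Then $\kappa=\rho=\infty$, so $\sigma(K)=\tau(K)=\infty$. In $K$ we have
$\pi(w_1)+\pi(w_1)=\pi(w_2)+\pi(w_2)$. The two sides lift only to the
totals $u_1$ and $u_2$, respectively, so this instance has no solution by
Lemma~\ref{lem:lift}. Hence $\LL(K)=\HH(\infty,\infty)$.

\medskip\noindent\textit{Case 4: $s$ is finite and $t<s-1$.} Since
$\HH(s,t)=\HH(s,s-1)\cap\HH(\infty,t)$, the product of the monoids from
Cases~1 and~2 works, by Lemma~\ref{lem:closure}.

\medskip
It remains to pass from such a monoid $K$ to a semiring. Let
$K'=\NN\times K\times\BB$. Both $\LL(\NN)$ and $\LL(\BB)$ are the class of
acyclic hypergraphs, which contains $\LL(K)$. So $\LL(K')=\LL(K)$. We
define a commutative multiplication on the three direct summands and extend
it biadditively. An element $n\in\NN$ acts by $n$-fold addition. If each of
$x$ and $y$ lies in $K$ or in $\BB$, then $xy$ is the non-zero element of
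$\BB$ when $x,y\neq0$, and is $0$ otherwise. This rule is biadditive
because $K$ and $\BB$ are positive.

It suffices to check associativity on three non-zero elements of the
summands. If at least two of them lie outside $\NN$, both bracketings give
the non-zero element of $\BB$. Otherwise associativity reduces to
$(nn')x=n(n'x)$. The unit is $(1,0,0)$. Non-zero elements of the summands
have non-zero products and $K'$ is a positive monoid, so there are no
zero-divisors.
\end{proof}

\section{Two Special Cases}

\subsection{Finitely Generated Monoids}

The monoid $G$ is large, and it is natural to ask whether smaller examples
exist. We show that no finitely generated positive monoid realizes
$\HH(s,t)$ with $t\geq2$.

Write $x\leq y$ if $y=x+z$ for some $z$. A non-invertible element $x$ is
\emph{prime} if $x\leq y+z$ implies $x\leq y$ or $x\leq z$. We use a
theorem of Brookfield~\cite[Theorem~4.5]{B}: \emph{if a monoid has the
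transportation property and is generated by its primes, then it is
separative, that is, $2x=x+y=2y$ implies $x=y$.}

\begin{theorem}\label{thm:fg}
If $K$ is a finitely generated positive monoid without the transportation
property, then $\LL(K)=\HH(\sigma(K),1)$. Every class $\HH(s,1)$ with
$2\leq s\leq\infty$ arises from a finite positive monoid.
\end{theorem}

\begin{proof}
Let $K$ be finitely generated and positive, and assume $T_2\in\LL(K)$. We
show that $K$ has the transportation property. By Theorem~\ref{thm:main},
this proves the first statement.

Consider finite multisets of non-zero elements of $K$, with multiset union
$\uplus$. A \emph{refinement} of $p$ is obtained by replacing each member
$x$ of $p$ by a multiset with sum $x$. Write $p\sim q$ if $p$ and $q$ have
a common refinement. We claim that
\begin{equation}\label{eq:double}
p\uplus p\sim p\uplus q\quad\text{whenever $p$ and $q$ have the same sum.}
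\end{equation}
Let $c$ be this sum; we may assume $c\neq0$. Let $R_1(AB_1)$ have the
non-zero values $p$ at $A=1$ and the single value $c$ at $A=2$. Let
$R_2(AB_2)$ have the single value $c$ at $A=1$ and the values $p$ at $A=2$.
Let $Q(D)$ have the values $p\uplus q$. These relations are pairwise
consistent, since $p$ refines $\{c\}$ and $p\uplus q$ refines
$p\uplus\{c\}$. In a global witness, the non-zero values in each of the two
slices refine $p$, and together they refine $p\uplus q$. This
proves~\eqref{eq:double}.

Call $x\neq0$ \emph{indecomposable} if every refinement of $\{x\}$ has a
member $y\geq x$. Any other non-zero $x$ is a sum of elements $y$ with
$y\leq x$ and $x\not\leq y$. By Dickson's Lemma, $K$ has no infinite
strictly descending chain for $\leq$. So every element is a sum of
indecomposables.

If $x$ is indecomposable, every refinement of $\{x\}$ refines further to a
multiset of the form $\{x\}\uplus p'$. Two refinements $\{x\}\uplus p'$ and
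$\{x\}\uplus q'$ of $\{x\}$ have the common refinement
$\{x\}\uplus p'\uplus q'$. Therefore any two refinements of a multiset of
indecomposables have a common refinement. It follows that $\sim$ is
transitive, and hence a congruence, on the monoid $F$ of multisets of
indecomposables. Put $M=F/{\sim}$.

The monoid $M$ has the transportation property. Indeed, if
$\biguplus_ip_i\sim\biguplus_jq_j$, take a common refinement in $F$, and
sort its members by the $p_i$ and the $q_j$ from which they come. Also, the
generator $[\{x\}]$ is prime for each indecomposable $x$. It is
non-invertible because $K$ is positive. If $\{x\}\uplus p'\sim p\uplus q$,
then by the previous paragraph $p\uplus q$ has a refinement in $F$ that
contains $x$. So one of $p$ and $q$ has such a refinement, which gives
$[\{x\}]\leq[p]$ or $[\{x\}]\leq[q]$.

By Brookfield's theorem, $M$ is separative. If $p,q\in F$ have the same
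sum, then~\eqref{eq:double} gives $2[p]=[p]+[q]=2[q]$, so $[p]=[q]$. Thus
the sum map $M\to K$ is an isomorphism, and $K$ has the transportation
property.

For the second statement, it now suffices to find finite positive monoids
that lack the transportation property and have $\sigma(K)=s$. We use
Lemma~\ref{lem:lift}. For $s=\infty$, let $K=\{0,1,2\}$ be the quotient of
$\NN$ that identifies all $n\geq2$. The sets $\Lambda(R)$ are intervals,
and finitely many pairwise intersecting intervals have a common point. So
$\sigma(K)=\infty$. The instance $1+1=1+1+1$ has no solution, since its
sides lift only to $2$ and to $3$.

For finite $s$, put $n=s+1$ and
$\Gamma=\{x\in(\mathbb{Z}/2\mathbb{Z})^n:\sum_kx_k=0\}$. Let $\Gamma^*$ be
$\Gamma$ with a new neutral element $*$ adjoined. It is positive, and it
inherits the transportation property from the group $\Gamma$. For
$\lambda\subseteq[n]$, let the subgroup $\Gamma_\lambda$ be $\Gamma$ if
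$\lambda=[n]$, be $\{x\in\Gamma:x_k=0\}$ if $\lambda=[n]\setminus\{k\}$,
and be trivial otherwise. In $\Gamma^*\times2^{[n]}$, identify
$(x,\lambda)$ with $(y,\lambda)$ when $x,y\in\Gamma$ and
$x-y\in\Gamma_\lambda$. This is a congruence, because $\Gamma_\lambda$
increases with $\lambda$. Let $K$ be the quotient.

Each $\Lambda(R)$ is a singleton, a set $\Gamma\times\{\lambda\}$, or a set
$\{x\in\Gamma:x_k=\epsilon\}\times\{\lambda\}$. Any $n-1$ coordinates of an
element of $\Gamma$ can be prescribed freely, so $S_{n-1}\in\LL(K)$. Choose
$\epsilon_1,\dots,\epsilon_n$ with sum $1$. Let $R_k$ have the two values
$\pi(y,[n]\setminus\{k\})$ and $\pi(*,\{k\})$, where $y\in\Gamma$ has
$y_k=\epsilon_k$. The sets
$\Lambda(R_k)=\{x\in\Gamma:x_k=\epsilon_k\}\times\{[n]\}$ intersect
pairwise, as $n\geq3$, and have no common point. So $S_n\notin\LL(K)$.
Hence $\sigma(K)=s$, and $K$ lacks the transportation property.
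\end{proof}

\subsection{Consistency up to Normalization}

Let $K$ be a positive semiring. In~\cite{AK20}, two $K$-relations are
equivalent, written $R\equiv R'$, if $aR=bR'$ for some non-zero $a,b\in K$.
Consistency \emph{up to normalization} asks only that $W[X_i]\equiv R_i$.
We show that the main theorem of that paper is an instance of
Theorem~\ref{thm:main}. The proof also explains why the classes $\HH(s,t)$
do not appear there: normalization replaces $K$ by a semifield.

\begin{corollary}[\cite{AK20}]\label{cor:norm}
Let $K$ be a positive semiring. A hypergraph is acyclic if and only if, on
it, pairwise consistency up to normalization of $K$-relations implies their
global consistency up to normalization.
\end{corollary}

\begin{proof}
Let $F$ be the semifield of fractions $x/a$ with $x,a\in K$ and $a\neq0$,
where $x/a=y/b$ if $cbx=cay$ for some $c\neq0$. We have $x/a=0$ only if
$x=0$, so $F$ is positive and is not a group. An instance in $F$ with sum
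$c\neq0$ is solved by $(a_ib_j/c)$, and one with sum $0$ by the zero
matrix. So $\LL(F)$ is the class of acyclic hypergraphs.

For a non-zero $K$-relation $R$, let $R^*$ be the $F$-relation
$R/R[\emptyset]$. This operation commutes with marginals. If $aR=bR'$ with
$a,b\neq0$, then $aR[\emptyset]=bR'[\emptyset]$, so $R^*=R'^*$. Conversely,
if $R^*=R'^*$, then, as the supports are finite, a single $c\neq0$
satisfies $cR'[\emptyset]R=cR[\emptyset]R'$, so $R\equiv R'$. By clearing
denominators, every $F$-relation with total $1$ has the form $R^*$. Hence
non-zero $K$-relations $R_i$ are pairwise (or globally) consistent up to
normalization if and only if the $R_i^*$ are pairwise (or globally)
consistent.

Finally, a collection that is pairwise consistent in either sense has only
zero members or only non-zero members. In the latter case, the common total
of a collection of $F$-relations can be scaled to $1$. So the property in
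the statement is equivalent to membership in $\LL(F)$.
\end{proof}

\section{Concluding Remarks}

We end with three questions that our results leave open.

\begin{itemize}
\item One may assume that every $k$ of the relations are consistent, for a
fixed $k\geq3$. Are the resulting classes of hypergraphs again described by
finitely many parameters of the monoid?

\item For a finite positive monoid without the transportation property,
Theorem~\ref{thm:fg} reduces the problem to the single number $\sigma(K)$.
How hard is it to determine $\sigma(K)$ from the addition table?

\item Our examples with $t\geq2$ depend on a failure of cancellation. Is
there a cancellative monoid that lacks the transportation property and has
$\tau(K)\geq2$?
\end{itemize}

\end{document}
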